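\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Retrieval in the analogical neural network:\\
a sharp critical load for arbitrary Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the retrieval of one tagged pattern, stored by the Hebb rule among
$\alpha N$ standard Gaussian ones. Its entries are independent, with a centered
law $\nu$ of variance at least one that is either finitely supported or a
Gaussian blur of a bounded law. We identify a critical load $\alpha_c(\nu)$,
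given by a Fisher information formula. Below it an explicit Hamiltonian has,
with overwhelming probability, a free energy barrier around the pattern. Above it
no Hamiltonian built from the synaptic matrix has one, at any temperature and for
any neurons of bounded mean square activity. For the blurred laws the same load
is the threshold for cue-independent recall by arbitrary algorithms, with no
limit on their running time.

The main step is to show that, for the blurred laws, a small-step equilibrium
dynamics of the posterior law of the pattern decorrelates at every load above
$\alpha_c$. The critical load vanishes only for the standard Gaussian law. It
equals $(w-1)^2$ for a Gaussian pattern learned with weight $w\geq1$, and is
numerically about $1.07$ for a Boolean pattern.
\end{abstract}

\section{Introduction}

In the statistical mechanics of disordered systems a memory is a valley of the
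free energy. Since the work of Hopfield \cite{hopfield} and of Amit, Gutfreund
and Sompolinsky (AGS) \cite{ags}, the first question asked about a neural network
is up to which load its valleys survive.

This question is usually answered one model at a time. For the standard model the
AGS value is $0.138$, and the existence of barriers has been studied rigorously
in many works (e.g.\ \cite{newman,talagrand,stojnic}). The same Hebbian synapses
are predicted to hold much more when they are read in a different way, through
non-monotonic neurons \cite{morita,km} or through a nonlinear function of the
synaptic matrix \cite{dotsenko,dreaming}. One would like to know where such
improvements must stop.

Barra, Genovese and Guerra \cite{bgg} studied the analogical network, whose
patterns are Gaussian. They left three problems open: the thermodynamic limit,
replica symmetry breaking, and retrieval. The first two have recently been
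addressed in \cite{ccm,abchim,bd}. As for the third, replica computations predict
that a Gaussian pattern is not retrieved at any positive load \cite{bgst}, while a
Boolean pattern placed among Gaussian ones can be \cite{sea}. It is observed in
\cite{ccm} that, by rotation invariance, no Gaussian pattern condenses in the
equilibrium measure. That observation does not concern metastable states, which
are the ones that define the AGS capacity.

In this paper we solve the retrieval problem for all Hamiltonians at once. We tag
one pattern and give its entries a centered law $\nu$ of variance at least one,
either finitely supported or a Gaussian blur of a bounded law. The other patterns
are standard Gaussian. Let $I(\rho)$ be the Fisher information, relative to the
standard Gaussian, of $\rho\xi+\sqrt{1-\rho^2}Z$, where $\xi\sim\nu$ and
$Z\sim\mathcal N(0,1)$ are independent. We prove (Theorem \ref{main}) that
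\be\label{alphac}
\alpha_c(\nu)=\sup_{0<\rho<1}a(\rho),\qquad
a(\rho)=\frac{1-\rho^2}{\rho^4}\,I(\rho),
\ee
separates the loads at which some network has a free energy barrier around the
pattern, with overwhelming probability, from those at which none has. A network
may here be any function of the synaptic matrix, provided its configurations have
bounded mean square. For the blurred laws, $\alpha_c$ is also the threshold for
recalling the pattern, in a way that does not depend on the noise in the cue, by
any algorithm whatever.

The equation $a(\rho)=\alpha$ is a Bayes-optimal replica symmetric equation, of
the kind that governs generalized linear models \cite{bkmmz}. The closest earlier
results \cite{cmw,dlm} show that recursions of this kind bound the performance of
iterative algorithms with a fixed number of steps. They do not apply to Gibbs
measures or to dynamics on long time scales. To reach those, we study the
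posterior law of the pattern given the synapses. The physics of glasses suggests
that such a law stays ergodic until the replica symmetric equation acquires a
nonzero solution \cite{fp,ms}. We prove this for the blurred laws, at the level of
the autocorrelation function (Theorem \ref{ergodic}). The argument shows that
whatever two independent runs of the dynamics keep in common must solve the
equation. It is inspired by the common information of G\'acs and K\"orner
\cite{gk}.

We stress that the untagged patterns are Gaussian throughout, and that the case
$\alpha=\alpha_c>0$ is not treated.

The paper is organized as follows. In Sec.~\ref{model} we define the model and
the two notions of retrieval. In Sec.~\ref{local} we describe local iterations in
the thermodynamic limit. In Sec.~\ref{below} we build a barrier below the
critical load, and in Sec.~\ref{above} we prove ergodicity above it. In
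Sec.~\ref{line} we deduce the main theorem. Sec.~\ref{end} contains conclusions
and open problems.

\section{Analogical neural network}\label{model}

We consider $N$ neurons and $K$ patterns, with $K/N\to\alpha\in(0,\infty)$. The
patterns are the columns of the $N\times K$ matrix $X=(\xi,G)$. The entries of
$G$ are independent standard Gaussians. The tagged pattern $\xi$ is independent of
$G$ and has independent entries with the law $\nu$ of
\[
\zeta+\varepsilon g,\qquad \E\zeta=0,\qquad w:=\E\zeta^2+\varepsilon^2\geq1,
\]
where $\zeta$ is bounded and $g$ is an independent standard Gaussian. We call
$\nu$ \emph{analog} if $\varepsilon>0$, and \emph{digital} if $\varepsilon=0$ and
$\zeta$ takes finitely many values. We always assume one of the two. The choice
$\nu=\mathcal N(0,1)$ is the network of \cite{bgg}, and $\nu=\mathcal N(0,w)$
describes a Gaussian pattern learned with weight $w$. We also write $\xi$ for a
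single variable with law $\nu$.

On $\R^N$ we use $\la x,x'\ra=N^{-1}\sum_ix_ix_i'$ and the corresponding norm
$\|\cdot\|$. On $\R^K$ we use the Euclidean norm $|\cdot|$. The adjoint of $X$ is
then $X^*=X^T/N$, and the Hebbian synaptic matrix is
\[
J=XX^*=W+\xi\la\xi,\cdot\ra,\qquad W=GG^*.
\]
The letters $c,C$ denote positive constants independent of $N$. An event has
\emph{overwhelming probability} if its probability is at least $1-e^{-cN}$ for
large $N$. With overwhelming probability the operator norm of $X$ is at most $C$.
If $\alpha<1$, its least singular value is also at least $c$. Indeed this is true
of $G$, and $\xi$ lies at distance of order one from the range of $G$, which is an
independent uniformly random subspace.

A \emph{network} is a sequence of measurable maps $J\mapsto\mathcal G_J$, where
$\mathcal G_J$ is a finite measure on $\{\sigma\in\R^N:\|\sigma\|\leq R\}$ and $R$
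does not depend on $N$. The Gibbs measure of any Hamiltonian built from $J$ is an
example. So is the counting measure on the local minima of such a Hamiltonian on
$\{\pm1\}^N$. The network \emph{has a retrieval state} if there are $0<m_0<m_1$
and $c>0$ such that, with overwhelming probability,
\be\label{barrier}
\mathcal G_J\big(m_0\leq\la\sigma,\xi\ra\leq m_1\big)
<e^{-cN}\,\mathcal G_J\big(\la\sigma,\xi\ra>m_1\big).
\ee
Thus a free energy barrier separates the large values of the Mattis overlap from
the small ones. The retrieval state may be metastable.

The second notion is algorithmic. A \emph{cue} of quality $\lambda>0$ is a vector
$y=\lambda\xi+\sqrt\lambda z$, with $z$ standard Gaussian and independent of $X$.
A \emph{decoder} is any measurable function $F(J,y)\in\R^N$. An example is the
mean state of an arbitrary dynamics, started from the cue and run for an arbitrary
time. If $y,y'$ are two cues of $\xi$ with independent noises, we set
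\[
S(F)^2=\E\|F(J,y)-F(J,y')\|^2 .
\]
A sequence of decoders \emph{recalls} the pattern if, for some fixed $\lambda$,
\be\label{recall}
\sup_N\E\|F\|^2<\infty,\qquad S(F)\to0,\qquad
\liminf_{N\to\infty}\E\la F,\xi\ra>0 .
\ee
The middle condition expresses attraction: different cues lead to the same state.
Without it one could simply return the cue.

We now collect some facts about the function $a$. Let $\varphi$ be the standard
Gaussian density. An analog law has a smooth positive density $p$, and we put
$s=(\log(p/\varphi))'$. The derivative
$s'(x)=1-\varepsilon^{-2}+\varepsilon^{-4}\mathrm{Var}(\zeta\mid\xi=x)$ is
bounded.

For $0<\rho<1$ the variable $Y_\rho=\rho\xi+\sqrt{1-\rho^2}Z$ has an analog law,
whatever $\nu$ is. Let $\Lambda_\rho$ be the logarithm of its density relative to
$\varphi$. Then $\Lambda_\rho''$ is bounded and
$I(\rho)=\E\Lambda_\rho'(Y_\rho)^2$. Differentiating the Gaussian kernel gives
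\be\label{tweedie}
\Lambda_\rho'(Y_\rho)=\frac{\rho}{1-\rho^2}\big(\E[\xi\mid Y_\rho]-\rho Y_\rho\big),
\qquad \Lambda_\rho''\geq-\frac{\rho^2}{1-\rho^2}.
\ee
The first of these relations yields
\be\label{mmse}
a(\rho)=1+\frac{(1-\rho^2)w}{\rho^2}
-\frac{\E\,\mathrm{Var}(\xi\mid Y_\rho)}{\rho^2(1-\rho^2)} .
\ee
The law of $Y_\rho$ evolves by the Ornstein--Uhlenbeck semigroup in the time
$-\log\rho$. We use three standard identities for this semigroup \cite{bgl}. For
$\psi$ with Lipschitz derivative,
\be\label{ou}
\rho\frac{d}{d\rho}\E\psi(Y_\rho)=\E\,\psi'(Y_\rho)\Lambda_\rho'(Y_\rho),\qquad
\rho I'(\rho)=2I(\rho)+2\E\Lambda_\rho''(Y_\rho)^2,
\ee
and, for analog $\nu$,
\be\label{commute}
\Lambda_\rho'(Y_\rho)=\rho\,\E[s(\xi)\mid Y_\rho].
\ee
From the second identity in (\ref{ou}),
\be\label{slope}
a'(\rho)<0\quad\Longleftrightarrow\quad
(1-\rho^2)\,\E\Lambda_\rho''(Y_\rho)^2<I(\rho).
\ee

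For analog $\nu$, (\ref{commute}) shows that $I$ is bounded, so $a(1^-)=0$. For
digital $\nu$, the conditional variance in (\ref{mmse}) is exponentially small in
$1/(1-\rho^2)$, so $a(1^-)=1<\alpha_c$. In both cases the mean value theorem shows
that, if $0<\alpha<\alpha_c$, there is $\rho\in(0,1)$ with
\be\label{goodrho}
a(\rho)>\alpha,\qquad a'(\rho)<0 .
\ee

\section{Local iterations in the thermodynamic limit}\label{local}

We call \emph{data} the pattern $\xi$ together with a countable family of
independent standard Gaussian vectors, independent of $X$. A \emph{local
iteration} is a finite list of vectors of $\R^N$, built by rules that do not depend
on $N$. Each vector is a data vector, or a Lipschitz function of earlier vectors
applied site by site, or the product of an earlier vector by $W$ or by $J$. We
want a single space that describes the limits of all such lists.

Take a probability space generated by one site of the data and by a further
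independent sequence $(g_k)$ of independent standard Gaussians. Let $\mathcal H$
be its real $L^2$ space, with scalar product again written $\la\cdot,\cdot\ra$.
Choose an orthonormal basis $(e_k)$ of $\mathcal H$, and define the isometry
$\ell:\mathcal H\to\mathcal H$ by $\ell e_k=g_k$. The variables $\ell v$,
$v\in\mathcal H$, are centered, jointly Gaussian and independent of the data, and
they have covariance $\la v,v'\ra$. Put
\be\label{operators}
L=\sqrt\alpha+\ell^*,\qquad \mathsf W=L^*L=(\sqrt\alpha+\ell)L,\qquad
\mathsf J=\mathsf W+\xi\la\xi,\cdot\ra .
\ee
The \emph{symbol} of a vector in a local iteration is the element of $\mathcal H$
obtained by the same rules, with $\mathsf W,\mathsf J$ in place of $W,J$.

\begin{proposition}\label{limit}
The joint empirical law of the vectors of a local iteration converges in
probability, in the quadratic Wasserstein distance, to the joint law of their
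symbols.
\end{proposition}

\begin{proof}
We use state evolution for a rectangular Gaussian matrix \cite{bm,jm} (for the
form with memory see also \cite[Sec.~2.3]{wzf}), with the identity as the
nonlinearity on the pattern side. It states the following. Let $D$ be finitely
many data vectors and let $f_1,\dots,f_n$ be Lipschitz. Set
\be\label{amp}
u_k=f_k(D,h_1,\dots,h_{k-1}),\qquad
Wu_k=h_k+\alpha u_k+\sum_{j<k}b_{kj}(h_j+\alpha u_j),
\ee
where the second relation defines $h_k$. The coefficients are
$b_{kj}=\E\,\partial_{H_j}f_k(D,H_1,\dots,H_{k-1})$. Here $(H_k)$ is a centered
Gaussian vector independent of $D$, with $\E H_jH_k=\alpha\E U_jU_k$ and
$U_k=f_k(D,H_1,\dots,H_{k-1})$. If the $U_k$ are linearly independent, the
empirical law of $(D,h_1,\dots,h_n)$ converges in the stated sense to the law of
$(D,H_1,\dots,H_n)$.

We may realize $H_k=\sqrt\alpha\,\ell U_k$ in $\mathcal H$. Gaussian integration
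by parts gives $\ell^*U_k=\sqrt\alpha\sum_{j<k}b_{kj}U_j$. Hence
\[
\mathsf WU_k=H_k+\alpha U_k+\sum_{j<k}b_{kj}(H_j+\alpha U_j),
\]
which is the same relation as (\ref{amp}).

We now argue by induction on the length of the local iteration. We claim that
there is a recursion (\ref{amp}), with linearly independent $U_k$, such that every
vector built so far is a Lipschitz function of $(D,h_1,\dots,h_n)$ up to an error
that vanishes in norm, and its symbol is the same function of $(D,H_1,\dots,H_n)$.

Site by site operations preserve this property. Suppose that we multiply by $W$ a
vector $x$ with symbol $U$. If $U$ is not in the span of the $U_k$, we add one step
to (\ref{amp}). If $U=\sum_kc_kU_k$, then $\|x-\sum_kc_ku_k\|\to0$, and we use the
known vectors $Wu_k$. In both cases the errors remain small because $\|W\|\leq C$.
Finally $\la\xi,x\ra\to\la\xi,U\ra$, which handles multiplication by $J$.
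\end{proof}

\section{Free energy barriers below the critical load}\label{below}

In this section $\alpha<\alpha_c$. The plan is to design an energy on the unit
ball of $\R^K$, to bound it from above by a Gaussian comparison, and to show that
the bound is attained at a point where it is still increasing in the overlap.
Comparison bounds of this type appear in \cite{mz}, and they are matched with
message passing in \cite{vdgk}.

Fix $\rho$ as in (\ref{goodrho}), write $\Lambda=\Lambda_\rho$ and $I=I(\rho)$, and
set
\[
\tau_0=\frac{1-\rho^2}{\rho^2},\qquad \tau=\tau_0\sqrt{\alpha/a(\rho)}<\tau_0 .
\]
By the definition of $a$ and by (\ref{slope}),
\be\label{three}
\tau^2I=\alpha(1-\rho^2),\qquad \tau I>\alpha\rho^2,\qquad
\tau^2\,\E\Lambda''(Y_\rho)^2<\alpha .
\ee
Define
\be\label{U}
U(x)=\min_{y\in\R}\Big\{\Lambda(y)+\frac{(x-y)^2}{2\tau}\Big\}.
\ee
Since $\Lambda''\geq-1/\tau_0$, the function in braces is strongly convex in $y$.
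It follows that $U'$ is Lipschitz and that
\be\label{Uvalue}
U\big(y+\tau\Lambda'(y)\big)=\Lambda(y)+\frac\tau2\Lambda'(y)^2 .
\ee
Let $\vartheta=0$ if $\alpha\geq1$, and $\vartheta=1/\tau_0$ if $\alpha<1$. For
$u=(u_1,u_\perp)\in\R\times\R^{K-1}$ with $|u|\leq1$, put
\[
E(u)=\frac1N\sum_iU\big((Xu)_i\big)+\frac\vartheta2|u|^2 .
\]

\medskip\noindent\emph{Upper bound.}
We use Gordon's inequality \cite{gordon}, in the form of \cite{toh}. Consider a
max--min, over compact sets, of $\la v,Gu_\perp\ra$ plus a continuous function
independent of $G$, where $u_\perp$ is among the maximized variables and $v$ is the
minimized one. The probability that it exceeds a given level is at most twice the
probability that this level is reached after $\la v,Gu_\perp\ra$ is replaced by
\[
|u_\perp|\la v,z\ra+\|v\|\,z'\cdot u_\perp/\sqrt N .
\]
Here $z\in\R^N$ and $z'\in\R^{K-1}$ are independent standard Gaussian vectors. No
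convexity is needed.

Let $\mathcal U$ be a compact subset of the unit ball. When $\|X\|\leq C$, the
maximum of $E$ over $\mathcal U$ is at most
\[
\max_{u\in\mathcal U,\ \|x\|\leq C}\ \min_{\|v\|\leq M}
\Big\{\frac1N\sum_iU(x_i)+\frac\vartheta2|u|^2
+\la v,u_1\xi+Gu_\perp-x\ra\Big\}.
\]
Write $r=|u_\perp|$ and $d=\|u_1\xi+rz-x\|$. After the replacement, the minimum
over $v$ of the last term is at most $-M(d-r|z'|/\sqrt N)_+$. By (\ref{U}),
\[
\frac1N\sum_iU(x_i)\leq\frac1N\sum_i\Lambda(u_1\xi_i+rz_i)+\frac{d^2}{2\tau}.
\]
With probability tending to one, $d$ is bounded by a constant. For $M$ large the
two terms that contain $d$ then add up to at most $r^2|z'|^2/(2\tau N)$. By the law
of large numbers, which is uniform in $(u_1,r)$, we obtain in probability
$\max_{\mathcal U}E\leq\max_{\mathcal U}B(u_1,|u_\perp|)+o(1)$, where
\[
B(m,r)=\E\Lambda(m\xi+rZ)+\frac{\alpha r^2}{2\tau}+\frac\vartheta2(m^2+r^2).
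\]
Our choice of $\vartheta$ ensures that
$\partial_rB=r\,(\E\Lambda''(m\xi+rZ)+\alpha/\tau+\vartheta)\geq0$. Therefore
\[
B(m,r)\leq b(m):=\E\Lambda(Y_m)+\frac{\alpha(1-m^2)}{2\tau}+\frac\vartheta2 .
\]
By (\ref{ou}) and (\ref{three}), $b'(\rho)=I/\rho-\alpha\rho/\tau>0$. We can thus
fix $0<m_0<m_1<m_2<\rho$ and $c_0>0$ such that $b\leq b(\rho)-6c_0$ on $[m_0,m_2]$.

\medskip\noindent\emph{Lower bound.}
We use an iteration in the spirit of Bolthausen \cite{bolthausen}. In $\mathcal H$,
let $\phi_0$ be $\sqrt{1-\rho^2}$ times a Gaussian data variable, and set
\[
\phi_{n+1}=\frac{\tau}{\sqrt\alpha}\,\Lambda'(\rho\xi+\ell\phi_n).
\]
By the first relation in (\ref{three}), $\|\phi_n\|^2=1-\rho^2$ for all $n$.

If $Z_1,Z_2$ are centered, jointly Gaussian and of equal variance, then
\[
\E\big(\psi(Z_1)-\psi(Z_2)\big)^2\leq\E\psi'(Z_1)^2\ \E(Z_1-Z_2)^2 .
\]
This follows from the Hermite expansion and the bound $1-t^k\leq k(1-t)$ on
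$[-1,1]$. We apply it conditionally on $\xi$. The third relation in (\ref{three})
then shows that $\|\phi_{n+1}-\phi_n\|\to0$ geometrically.

We have $\ell^*\phi_0=0$ and $\ell^*\phi_{n+1}=\chi\phi_n$, where
$\chi=\tau\alpha^{-1/2}\E\Lambda''(Y_\rho)$. Define $x_0=\phi_0/\sqrt\alpha$ and
$x_{n+1}=(\phi_{n+1}-\chi x_n)/\sqrt\alpha$. Then $Lx_n=\phi_n$, so that
$\ell\phi_n=\mathsf Wx_n-\sqrt\alpha\phi_n$. Hence all these elements are symbols
of a local iteration.

Let $\hat x_n\in\R^N$ be the vector with symbol $x_n$, and let
$u=(\rho,G^*\hat x_n)$. By Proposition \ref{limit},
$|u|^2\to\rho^2+\|Lx_n\|^2=1$. Moreover $Xu=\rho\xi+W\hat x_n$ has symbol
\[
Y+\tau\Lambda'(Y)+\sqrt\alpha(\phi_n-\phi_{n+1}),\qquad Y=\rho\xi+\ell\phi_n,
\]
and $Y$ has the law of $Y_\rho$. By (\ref{Uvalue}), when $N\to\infty$ and then
$n\to\infty$, the energy $E(u/|u|)$ tends to
$\E\Lambda(Y_\rho)+\tau I/2+\vartheta/2=b(\rho)$.

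\medskip\noindent\emph{The barrier.}
We claim that, with overwhelming probability,
\be\label{gap}
\max_{|u|\leq1,\ m_0\leq u_1\leq m_2}E\leq b(\rho)-5c_0,\qquad
\max_{|u|\leq1,\ u_1\geq m_2}E\geq b(\rho)-c_0 .
\ee
We have shown that both inequalities hold, with a margin $c_0/2$ to spare, on an
event whose probability tends to one. We may include $\|X\|\leq C$ in this event.
Apply Gaussian concentration to the Gaussian variables and concentration in Hamming
distance to the $N$ bounded variables $\zeta_i$ \cite{ledoux}. For every
$\delta>0$ they show that, with overwhelming probability, $X$ is within Frobenius
distance $\delta\sqrt N$ of a matrix in that event. Such a change moves $E$ by at
most $C\delta$, uniformly in $u$. This proves (\ref{gap}).

It remains to return to the neurons. Let $u$ attain the second maximum in
(\ref{gap}). For a small $\delta>0$ set
\[
\sigma_*=(J+\delta)^{-1}Xu,\qquad u'=X^*\sigma_*=(X^*X+\delta)^{-1}X^*Xu .
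\]
The singular value decomposition gives
\[
\|\sigma_*\|\leq R:=\frac1{2\sqrt\delta},\qquad |u'|\leq1,\qquad
\|X(u'-u)\|\leq\frac{\sqrt\delta}2 .
\]
If $\alpha<1$, which is the only case with $\vartheta\neq0$, we also have
$|u'-u|\leq C\delta$. For small $\delta$, therefore, $E\geq b(\rho)-2c_0$ on the
whole segment from $u$ to $u'$. By (\ref{gap}) this segment cannot meet the slab
$m_0\leq u_1\leq m_2$. Hence $\la\sigma_*,\xi\ra=u'_1>m_2$.

Consider the Hamiltonian
\be\label{hamiltonian}
H_J(\sigma)=-NE(X^*\sigma)
=-\sum_iU\big((J\sigma)_i\big)-\frac\vartheta2\sum_{i,j}J_{ij}\sigma_i\sigma_j
\ee
on the convex set $\mathcal D_J=\{\|\sigma\|\leq R,\ \la\sigma,J\sigma\ra\leq1\}$.
Both depend on $X$ only through $J$. The set $\mathcal D_J$ contains $\sigma_*$ and
a ball of radius $c$ around the origin. By convexity it contains a ball, of radius
$\eta>0$ independent of $N$, so close to $\sigma_*$ that on it
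$\la\sigma,\xi\ra>m_1$ and $-H_J/N\geq b(\rho)-3c_0$. On the other hand,
$-H_J/N\leq b(\rho)-5c_0$ wherever $m_0\leq\la\sigma,\xi\ra\leq m_1$. For
$\mathcal G_J(d\sigma)=\mathbf 1_{\mathcal D_J}e^{-\beta H_J}d\sigma$, the ratio of
the two masses in (\ref{barrier}) is thus at most $e^{-2\beta c_0N}(R/\eta)^N$. We
have proved the following.

\begin{theorem}\label{exists}
Let $\nu$ be analog or digital and let $0<\alpha<\alpha_c(\nu)$. For all
sufficiently large $\beta$, the Gibbs measure of the Hamiltonian
(\ref{hamiltonian}) on $\mathcal D_J$ has a retrieval state.
\end{theorem}

\section{Ergodicity above the critical load}\label{above}

In this section $\nu$ is analog, and we fix $\lambda>0$ with $\lambda\geq\sup s'$.
Given $J$, we define a Markov chain that starts at $\xi_0=\xi$. At each step we draw
a cue $y_k=\lambda\xi_k+\sqrt\lambda z_k$. We then draw $\xi_{k+1}$ from the
conditional law of the pattern given the matrix $J$ and the cue $y_k$. This is the
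proximal sampler \cite{lst} for the posterior law of $\xi$ given $J$.

Given $J$, the chain is stationary and reversible. Its transition operator has the
form $A^*A$, with $A$ a conditional expectation, so its spectrum lies in $[0,1]$.
Hence the autocorrelation
\[
c_N(n)=\E\la\xi_0,\xi_n\ra
\]
is nonnegative and nonincreasing in $n$, and
\be\label{c2n}
c_N(2n)=\E\big\|\E[\xi_n\mid J,\xi_0]\big\|^2 .
\ee

We proceed in three steps. First we show that the chain is approximated by local
iterations which see the pattern only through $J$ and the first cue. Then we
determine what two such iterations, started from independent cues, can have in
common. Finally we show that a plateau of $c_N$ would be common to both.

\begin{proposition}\label{sampler}
Fix $n$ and $\delta>0$. The chain can be constructed together with a local
iteration, containing vectors $\hat\xi_1,\dots,\hat\xi_n$, such that for large $N$
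\[
\mathbb P\Big(\max_{1\leq k\leq n}\|\xi_k-\hat\xi_k\|>\delta\Big)\leq\delta .
\]
The iteration is built only from $y_0$, fresh Gaussian vectors, site by site
operations and multiplications by $J$.
\end{proposition}

\begin{proof}
Let $O$ be an independent Haar orthogonal $K\times K$ matrix, let $u$ be its first
column, and put $\tilde X=XO^T$. Then $\tilde Xu=\xi$ and $\tilde X\tilde X^*=J$.
Relative to a standard Gaussian matrix and an independent uniform unit vector, the
pair $(\tilde X,u)$ has density $\prod_i(p/\varphi)((\tilde Xu)_i)$. Given
$\tilde X$ and a cue $y$, the law of $u$ on the unit sphere therefore has density
proportional to
\be\label{posterior}
\prod_i\frac p\varphi(x_i)\,e^{y_ix_i-\lambda x_i^2/2},\qquad x=\tilde Xu .
\ee
The image of this law under $\tilde X$ is unchanged when $\tilde X$ is multiplied
on the right by an orthogonal matrix. So it depends only on $(J,y)$, and it is the
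law from which the next state of the chain is drawn.

Put $\psi(x,y)=s(x)+y-\lambda x$. This function is Lipschitz, and it is
nonincreasing in $x$. The Langevin diffusion on the sphere with invariant law
(\ref{posterior}) is
\begin{align*}
du_t&=\big[\tilde X^*\psi(\tilde Xu_t,y)-\kappa_tu_t\big]dt
+\sqrt{2/N}\,(\mathrm{Id}-u_tu_t^T)\,dB_t,\\
\kappa_t&=\frac{K-1}N+\la\tilde Xu_t,\psi(\tilde Xu_t,y)\ra .
\end{align*}
Start it from a fresh sample of (\ref{posterior}). Then $\tilde Xu_t$ is a valid
next state for every fixed $t$, and $(\tilde Xu_t,y)$ has the law of $(\xi,y)$.
Since $\E\,\xi s(\xi)=w-1$, we get $\E(\kappa_t-\kappa)^2=O(1/N)+o(1)$ uniformly in
$t$, where $\kappa=\alpha+w-1>0$.

Compare $u_t$ with the unconstrained diffusion
\[
dv_t=\big[\tilde X^*\psi(\tilde Xv_t,y)-\kappa v_t\big]dt+\sqrt{2/N}\,dB_t,
\qquad v_0=0 .
\]
By It\^o's formula and the monotonicity of $\psi$,
\[
\frac d{dt}\E|u_t-v_t|^2\leq-\kappa\,\E|u_t-v_t|^2
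+\kappa^{-1}\E(\kappa_t-\kappa)^2+\frac2N .
\]
Thus $\E|u_t-v_t|^2\leq e^{-\kappa t}+o(1)$.

The process $x_t=\tilde Xv_t$ solves
\[
dx_t=\big[J\psi(x_t,y)-\kappa x_t\big]dt+\sqrt2\,J^{1/2}d\tilde B_t,\qquad x_0=0 .
\]
Here $\tilde B$ is a standard Brownian motion in $\R^N$, independent of $X$ and of
the past of the chain. It is obtained from $B$ through the polar decomposition of
$\tilde X$, with independent noise added on the kernel of $J$. On the event
$\|J\|\leq C$ the drift is Lipschitz, with a constant independent of $N$. We can
therefore approximate $x_t$ in the norm $\|\cdot\|$, uniformly in $N$, by an Euler
scheme in which $J^{1/2}$ is replaced by a polynomial in $J$.

This approximates one step of the chain, to any accuracy, by a local iteration of
the required kind. On $\|J\|\leq C$ its output is a Lipschitz function of $y$, with
a constant independent of $N$. We compose $n$ such iterations, using
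$\lambda\hat\xi_k+\sqrt\lambda z_k$ in place of $y_k$ for $k\geq1$. Choosing the
accuracies backwards from the last step gives the claim.
\end{proof}

We now work in $\mathcal H$. Split the Gaussian data into two independent infinite
families, $(z,\omega)$ and $(z',\omega')$, one for each of two runs. The first cues
are $y=\lambda\xi+\sqrt\lambda z$ and $y'=\lambda\xi+\sqrt\lambda z'$. All
$\sigma$-fields are completed. Define
\[
\Sigma=\frac{s(\xi)+\sqrt\lambda\,(z+z')}{\sqrt\alpha},\qquad
Tv=\ell v+\la\Sigma,v\ra\,\xi\quad(v\in\mathcal H).
\]
Each $Tv$ is an observation of $\xi$ in Gaussian noise. Let $\mathcal E$ be a closed
subspace of $\mathcal H$, let $\phi$ be the projection of $\Sigma$ on $\mathcal E$,
and let $\gamma=\|\phi\|^2$. Then
\be\label{sufficient}
\sigma(T\mathcal E)\ \text{ is generated by }\ T\phi=\gamma\xi+\ell\phi\
\text{ and }\ \ell(\mathcal E\cap\phi^\perp).
\ee
The last family is independent of the data and of $\ell\phi$.

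Set $\mathcal A_0=\sigma(y,\omega)$ and
$\mathcal A_{n+1}=\sigma\big(y,\omega,TL^2(\mathcal A_n)\big)$. Let $\mathcal A$ be
generated by this increasing sequence, and let $V=L^2(\mathcal A)$. Since $T$ is
bounded,
\[
\mathcal A=\sigma(y,\omega,TV).
\]
Define $V'$ in the same way from $(y',\omega')$, with the same map $T$.

\begin{proposition}\label{common}
The spaces $V$ and $V'$ are invariant under $\mathsf J$. Moreover, either $\xi$ is
orthogonal to $V\cap V'$, or $a(\rho)=\alpha$ for some $\rho\in(0,1)$.
\end{proposition}

\begin{proof}
Every $v\in V$ is a function of the data and of $\ell V$. If $v'\perp V$, the
centered variable $\ell v'$ is independent of $v$, so $\la\ell^*v,v'\ra=0$. Hence
$\ell^*V\subset V$ and $LV\subset V$.

Apply (\ref{sufficient}) with $\mathcal E=V$. The conditional density of $\xi$
given $\mathcal A$ is proportional to
\be\label{conditional}
p(x)\exp\Big((y+T\phi)\,x-\frac{\lambda+\gamma}2x^2\Big).
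\ee
Its logarithmic derivative at $x=\xi$ is $s(\xi)-\xi+\sqrt\lambda z+\ell\phi$, and
this has zero conditional mean. Also, $z'$ is independent of $\mathcal A$. For
$v\in V$ we therefore get
\[
\la\xi,v\ra=\sqrt\alpha\la\Sigma,v\ra+\la\phi,\ell^*v\ra=\la\Sigma,Lv\ra .
\]
By (\ref{operators}), it follows that $\mathsf Jv=\sqrt\alpha Lv+TLv\in V$. The
same argument applies to $V'$.

Now let $\mathcal C=V\cap V'$. We claim that
\be\label{closed}
\mathcal C=L^2\big(\sigma(T\mathcal C)\big).
\ee
The inclusion $\supset$ holds because $T\mathcal C\subset V\cap V'$.

For the converse, let $\mathcal N$ and $\mathcal N'$ be the closed linear spans of
$(z,\omega)$ and $(z',\omega')$. An element $v\in\mathcal C$ is a function of $\xi$
and of the Gaussian space $\mathcal K=\mathcal N\oplus\ell V$. It is also a function
of $\xi$ and of $\mathcal K'=\mathcal N'\oplus\ell V'$. The spaces
$\mathcal N,\mathcal N',\ell\mathcal H$ are mutually orthogonal, so
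$\mathcal K\cap\mathcal K'=\ell\mathcal C$.

Conditioning on a Gaussian subspace acts on the $k$-th Wiener chaos as the $k$-th
tensor power of the orthogonal projection \cite[Ch.~4]{janson}. By von Neumann's
theorem, alternating projections on $\mathcal K$ and $\mathcal K'$ converge strongly
to the projection on their intersection. So alternating conditional expectations
given $(\xi,\mathcal K)$ and $(\xi,\mathcal K')$ converge to the conditional
expectation given $(\xi,\ell\mathcal C)$. They all leave $v$ fixed. Hence $v$ is
measurable with respect to $\sigma(\xi,\ell\mathcal C)=\sigma(\xi,T\mathcal C)$.

Write $v=f(\xi,\mathbf t)$, where $\mathbf t$ is a countable family in
$T\mathcal C$. Both $v$ and $\mathbf t$ are $\mathcal A$-measurable. By
(\ref{conditional}), the law of $\xi$ given $\mathcal A$ is equivalent to $\nu$. So,
almost surely, $f(\cdot,\mathbf t)$ is constant $\nu$-almost everywhere. Thus
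$v=\int f(x,\mathbf t)\,\nu(dx)$, which proves (\ref{closed}).

Finally, apply (\ref{sufficient}) with $\mathcal E=\mathcal C$, and let $\phi$ and
$\gamma$ now refer to $\mathcal C$. By (\ref{closed}), the projection on
$\mathcal C$ is the conditional expectation given $T\mathcal C$. If $\gamma=0$,
then $T\mathcal C$ is independent of $\xi$, and the projection of $\xi$ on
$\mathcal C$ is $\E\xi=0$. If $\gamma>0$, then
\[
\sqrt\alpha\,\phi=\E\big[s(\xi)\mid\gamma\xi+\ell\phi\big].
\]
The observation $\gamma\xi+\ell\phi$ is a multiple of $Y_\rho$, with
$\rho^2=\gamma/(1+\gamma)$. Taking norms and using (\ref{commute}), we find
$\alpha\gamma=I(\rho)/\rho^2$. This is the equation $a(\rho)=\alpha$.
\end{proof}

We can now control the plateau $q=\inf_n\limsup_Nc_N(n)$. By monotonicity and a
diagonal argument, there is a subsequence along which $c_N(n)\to c(n)$ for every
$n$, with $c(n)\downarrow c_\infty\geq q$.

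Run two chains $(\xi_k)$ and $(\xi'_k)$ from the same pattern, with independent
randomness. By reversibility, joining them at $\xi_0$ gives a single stationary
chain. Hence
\[
\E\la\xi_j,\xi_k\ra=\E\la\xi'_j,\xi'_k\ra=c_N(|j-k|),\qquad
\E\la\xi_j,\xi_k'\ra=c_N(j+k).
\]
Fix $n$, and approximate the first $n$ steps of both chains by Proposition
\ref{sampler}. The spaces $V$ and $V'$ are stable under Lipschitz functions and
under $\mathsf J$. So the symbols of the first approximation lie in $V$, and those
of the second lie in $V'$. The moments $\E\|\xi_k\|^4=\E\|\xi\|^4$ are bounded. By
Proposition \ref{limit}, the scalar products of these symbols, with each other and
with $\xi$, can thus be made as close as we wish to the corresponding values of
$c(\cdot)$.

Let $v_n\in V$ and $v_n'\in V'$ be the averages of the $n$ symbols of each run, with
the accuracy improving as $n\to\infty$. Then
\[
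\|v_n\|^2,\quad\|v'_n\|^2,\quad\la v_n,v_n'\ra,\quad\la v_n,\xi\ra
\quad\text{all tend to }c_\infty .
\]
In particular $\|v_n-v_n'\|\to0$. Any weak limit point $v$ of $(v_n)$ therefore
belongs to $V\cap V'$, and it satisfies $\la v,\xi\ra=c_\infty$. If
$\alpha>\alpha_c$, the equation $a(\rho)=\alpha$ has no solution, and Proposition
\ref{common} gives $c_\infty=0$. This proves the following.

\begin{theorem}\label{ergodic}
Let $\nu$ be analog, let $\alpha>\alpha_c(\nu)$, and let $\lambda>0$ satisfy
$\lambda\geq\sup s'$. Then the posterior chain loses all correlation with its
starting point:
\[
\lim_{n\to\infty}\ \limsup_{N\to\infty}\ c_N(n)=0 .
\]
\end{theorem}

\section{Absence of retrieval and critical load}\label{line}

The chain gives a family of patterns $\xi_0,\xi_1,\dots$ which are all equally
compatible with the same synapses. An attractor cannot change from one of them to
the next, whereas the patterns eventually decorrelate. We now turn this into a
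proof.

\medskip\noindent\emph{Decoders.}
Let $F$ be a decoder for cues of quality $\lambda'$. Run the chain with any
$\lambda\geq\lambda'$. Put $\bar F(\xi)=\E[F(J,y)\mid J,\xi]$, so that
$\E\|F-\bar F(\xi)\|^2=S(F)^2/2$.

From $y_k$ we obtain a cue $\tilde y$ of quality $\lambda'$ by rescaling and adding
independent noise. Both $(J,\tilde y,\xi_k)$ and $(J,\tilde y,\xi_{k+1})$ have the
law of a synaptic matrix, a cue and the corresponding pattern. Comparing
$\bar F(\xi_k)$ and $\bar F(\xi_{k+1})$ with $F(J,\tilde y)$, we get
\[
\E\|\bar F(\xi_k)-\bar F(\xi_{k+1})\|^2\leq2S(F)^2 .
\]
By stationarity $\E\la F,\xi\ra=\E\la\bar F(\xi_n),\xi_n\ra$. We replace
$\bar F(\xi_n)$ by $\bar F(\xi_0)$ in $n$ steps and use (\ref{c2n}). This gives, for
every $N$ and $n$,
\be\label{poincare}
\E\la F,\xi\ra\leq\sqrt{c_N(2n)\,\E\|F\|^2}+n\sqrt{2w}\,S(F).
\ee
If $\nu$ is analog and $\alpha>\alpha_c$, Theorem \ref{ergodic} and
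(\ref{poincare}) show that no sequence of decoders satisfies (\ref{recall}).

\medskip\noindent\emph{Barriers.}
Suppose that a network satisfies (\ref{barrier}) with probability tending to one.
Choose $\lambda$ so large that $R/\sqrt\lambda<(m_1-m_0)/4$. Let $F(J,y)$ be the
barycenter of $\mathcal G_J$ restricted to the set
\[
\big\{\sigma:\la\sigma,y/\lambda\ra>(m_0+m_1)/2\big\},
\]
with $F=0$ if this set has no mass. When $\|z\|\leq2$, the set contains
$\{\la\sigma,\xi\ra>m_1\}$ and is contained in $\{\la\sigma,\xi\ra\geq m_0\}$. By
(\ref{barrier}), $F$ is then within distance $2Re^{-cN}$ of the barycenter of
$\mathcal G_J$ on $\{\la\sigma,\xi\ra>m_1\}$. The latter does not depend on the
noise of the cue, and its overlap with $\xi$ exceeds $m_1$. Since $\|F\|\leq R$, the
decoders $F$ recall the pattern.

This has two consequences for analog $\nu$. Below $\alpha_c$, Theorem \ref{exists}
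provides decoders that recall the pattern. Above $\alpha_c$, no network satisfies
(\ref{barrier}) with probability tending to one.

\medskip\noindent\emph{Digital patterns.}
Let $\nu$ be digital and let $\alpha>\alpha_c(\nu)$. Recall that $\alpha_c(\nu)>1$.
Suppose that some network has a retrieval state. For $r<1$ set
\[
\xi^r=r\xi+\sqrt{1-r^2}\,g,\qquad J^r=W+\xi^r\la\xi^r,\cdot\ra,
\]
where $g$ is an independent standard Gaussian vector. The law $\nu_r$ of the entries
of $\xi^r$ is analog, with variance at least one. Its function (\ref{alphac}) is
$(1-\rho^2)\rho^{-4}I(r\rho)$, which is at most $a(r\rho)$. Hence
$\alpha_c(\nu_r)\leq\alpha_c(\nu)<\alpha$.

Since $\alpha>1$, the matrix $W$ has a Wishart density. For fixed $x$, the density
of $W+x\la x,\cdot\ra$ at a positive definite matrix $M$ is therefore a function of
$M$ alone times
\be\label{wishart}
\big(1-\la x,M^{-1}x\ra\big)_+^{(K-N-2)/2}\,e^{N\|x\|^2/2}.
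\ee
With probability tending to one we have
$\|\xi-\xi^r\|\leq\delta:=C\sqrt{1-r}$, $\|(J^r)^{-1}\|\leq\|W^{-1}\|\leq C$, and
\[
1-\la\xi^r,(J^r)^{-1}\xi^r\ra=\big(1+\la\xi^r,W^{-1}\xi^r\ra\big)^{-1}\geq c .
\]
The constants do not depend on $r$. On this event, for small $\delta$, the value of
(\ref{wishart}) at $M=J^r$ and $x=\xi^r$ is at most $e^{C\delta N}$ times its value
at $M=J^r$ and $x=\xi$. So the probability that (\ref{barrier}) fails for the pair
$(J^r,\xi)$ is at most $o(1)+e^{C\delta N}e^{-cN}$. This tends to zero if $r$ is
close to one.

The overlaps with $\xi$ and with $\xi^r$ differ by at most $R\delta$. Thus
(\ref{barrier}) holds for $(J^r,\xi^r)$, on the window
$[m_0+R\delta,\,m_1-R\delta]$, with probability tending to one. This contradicts the
analog case. Together with Theorem \ref{exists}, we have proved our main result.

\begin{theorem}\label{main}
Let one pattern with analog or digital law $\nu$ be stored among $K-1$ standard
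Gaussian patterns, with $K/N\to\alpha>0$. Let $\alpha_c(\nu)$ be given by
(\ref{alphac}).
\begin{enumerate}
\item If $\alpha<\alpha_c(\nu)$, some network has a retrieval state. If
$\alpha>\alpha_c(\nu)$, no network has one.
\item Let $\nu$ be analog. If $\alpha<\alpha_c(\nu)$, some sequence of decoders
recalls the pattern. If $\alpha>\alpha_c(\nu)$, none does, whatever the quality of
the cue, and no network satisfies (\ref{barrier}) even with probability tending to
one.
\end{enumerate}
\end{theorem}

\begin{remark}
For analog $\nu$ and $\alpha<\alpha_c$, apply (\ref{poincare}) to the decoder built
above. It gives $\liminf_Nc_N(n)\geq(m_1/R)^2$ for all $n$ and all large $\lambda$.
So free energy barriers, cue-independent recall and the plateau of the posterior
dynamics all have the same threshold.
\end{remark}

\begin{remark}
We have $\alpha_c(\nu)=0$ exactly when $I\equiv0$, that is, when
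$\nu=\mathcal N(0,1)$. The analogical network of \cite{bgg} thus has no retrieval
state, stable or metastable, at any positive load and any temperature, as predicted
in \cite{bgst}. No change of the Hamiltonian can produce one. Every other law in our
class can be retrieved at some positive load.
\end{remark}

\begin{remark}
For $\nu=\mathcal N(0,w)$ one finds
\[
a(\rho)=\frac{(1-\rho^2)(w-1)^2}{1+\rho^2(w-1)},\qquad\alpha_c=(w-1)^2 .
\]
The critical line for a reinforced Gaussian pattern is therefore $w=1+\sqrt\alpha$.
This is the spectral threshold of \cite{bbp}, and also the critical temperature
found in \cite{bgg}. For a Boolean pattern, a numerical evaluation of (\ref{mmse})
gives $\alpha_c\approx1.07$. The capacities close to one predicted for the
interactions of \cite{dotsenko,dreaming} thus leave little room for improvement in a
Gaussian background.
\end{remark}

\section{Conclusion and outlook}\label{end}

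We have determined the largest load at which a tagged pattern can be retrieved from
the synapses of the analogical network, when the Hamiltonian may be chosen freely.
It is measured by the Fisher distance of the pattern law from the Gaussian
background. It is also the largest load at which the Bayes-optimal replica symmetric
equation has a nonzero solution, up to the behavior at the threshold itself.

Several questions remain. For digital laws we excluded only barriers that hold with
overwhelming probability, and we did not exclude arbitrary decoders. That would
require an analogue of Proposition \ref{sampler} for a jump dynamics. Theorem
\ref{ergodic} gives no rate of decay, and it says nothing about mixing in total
variation. Finally, the Gaussian background is essential to our construction of the
posterior. When all the patterns are non-Gaussian, it is natural to ask for which
classes of Hamiltonians (\ref{alphac}) is still the critical load.

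\begin{thebibliography}{99}

\bibitem{sea} E. Agliari, A. Barra, C. Longo, D. Tantari, \emph{Neural networks
retrieving Boolean patterns in a sea of Gaussian ones}, J. Stat. Phys. 168 (2017).

\bibitem{abchim} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat,
\emph{Free energy of the Hopfield model}, arXiv:2611.03306.

\bibitem{ags} D. J. Amit, H. Gutfreund, H. Sompolinsky, \emph{Statistical mechanics
of neural networks near saturation}, Ann. Phys. 173 (1987).

\bibitem{bbp} J. Baik, G. Ben Arous, S. P\'ech\'e, \emph{Phase transition of the
largest eigenvalue for nonnull complex sample covariance matrices}, Ann. Probab. 33
(2005).

\bibitem{bgl} D. Bakry, I. Gentil, M. Ledoux, \emph{Analysis and Geometry of Markov
Diffusion Operators}, Springer (2014).

\bibitem{bkmmz} J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborov\'a,
\emph{Optimal errors and phase transitions in high-dimensional generalized linear
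models}, Proc. Natl. Acad. Sci. USA 116 (2019).

\bibitem{bd} A. Barra, F. Durante, \emph{Existence of the thermodynamic limit for
the Hopfield model}, arXiv:2610.41938.

\bibitem{bgg} A. Barra, G. Genovese, F. Guerra, \emph{The replica symmetric behavior
of the analogical neural network}, arXiv:0911.3096; J. Stat. Phys. 140 (2010).

\bibitem{bgst} A. Barra, G. Genovese, P. Sollich, D. Tantari, \emph{Phase diagram of
restricted Boltzmann machines and generalized Hopfield networks with arbitrary
priors}, Phys. Rev. E 97, 022310 (2018).

\bibitem{bm} M. Bayati, A. Montanari, \emph{The dynamics of message passing on dense
graphs, with applications to compressed sensing}, IEEE Trans. Inf. Theory 57 (2011).

\bibitem{bolthausen} E. Bolthausen, \emph{An iterative construction of solutions of
the TAP equations for the Sherrington--Kirkpatrick model}, Commun. Math. Phys. 325
(2014).

\bibitem{ccm} F. Camilli, P. Contucci, E. Mingione, \emph{The solution of the
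Hopfield model with Gaussian patterns}, arXiv:2610.32618.

\bibitem{cmw} M. Celentano, A. Montanari, Y. Wu, \emph{The estimation error of
general first order methods}, Proc. COLT (2020).

\bibitem{dotsenko} V. S. Dotsenko, N. D. Yarunin, E. A. Dorotheyev,
\emph{Statistical mechanics of Hopfield-like neural networks with modified
interactions}, J. Phys. A 24 (1991).

\bibitem{dlm} R. Dudeja, S. Liu, J. Ma, \emph{Optimality of approximate message
passing algorithms for spiked matrix models with rotationally invariant noise},
arXiv:2405.18081.

\bibitem{dreaming} A. Fachechi, E. Agliari, A. Barra, \emph{Dreaming neural networks:
forgetting spurious memories and reinforcing pure ones}, Neural Networks 112 (2019).

\bibitem{fp} S. Franz, G. Parisi, \emph{Recipes for metastable states in spin
glasses}, J. Physique I 5 (1995).

\bibitem{gk} P. G\'acs, J. K\"orner, \emph{Common information is far less than mutual
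information}, Probl. Control Inf. Theory 2 (1973).

\bibitem{gordon} Y. Gordon, \emph{Some inequalities for Gaussian processes and
applications}, Israel J. Math. 50 (1985).

\bibitem{hopfield} J. J. Hopfield, \emph{Neural networks and physical systems with
emergent collective computational abilities}, Proc. Natl. Acad. Sci. USA 79 (1982).

\bibitem{janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University
Press (1997).

\bibitem{jm} A. Javanmard, A. Montanari, \emph{State evolution for general
approximate message passing algorithms, with applications to spatial coupling}, Inf.
Inference 2 (2013).

\bibitem{km} Y. Kabashima, K. Mimura, \emph{Dynamical mean field approach to
associative memory model with non-monotonic transfer functions}, arXiv:2510.19146.

\bibitem{ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, AMS
(2001).

\bibitem{lst} Y. T. Lee, R. Shen, K. Tian, \emph{Structured logconcave sampling with
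a restricted Gaussian oracle}, Proc. COLT (2021).

\bibitem{ms} A. Montanari, G. Semerjian, \emph{Rigorous inequalities between length
and time scales in glassy systems}, J. Stat. Phys. 125 (2006).

\bibitem{mz} A. Montanari, K. Zhou, \emph{Overparametrized linear dimensionality
reductions: from projection pursuit to two-layer neural networks}, preprint (2022).

\bibitem{morita} M. Morita, \emph{Associative memory with nonmonotone dynamics},
Neural Networks 6 (1993).

\bibitem{newman} C. M. Newman, \emph{Memory capacity in neural network models:
rigorous lower bounds}, Neural Networks 1 (1988).

\bibitem{stojnic} M. Stojnic, \emph{Capacity of the Hebbian-Hopfield network
associative memory}, arXiv:2403.01907.

\bibitem{talagrand} M. Talagrand, \emph{Rigorous results for the Hopfield model with
many patterns}, Probab. Theory Relat. Fields 110 (1998).

\bibitem{toh} C. Thrampoulidis, S. Oymak, B. Hassibi, \emph{Regularized linear
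regression: a precise analysis of the estimation error}, Proc. COLT (2015).

\bibitem{vdgk} M. Vilucchio, Y. Dandi, C. Gerbelot, F. Krzakala, \emph{Asymptotics of
non-convex generalized linear models in high-dimensions: a proof of the replica
formula}, preprint (2025).

\bibitem{wzf} T. Wang, X. Zhong, Z. Fan, \emph{Universality of approximate message
passing algorithms and tensor networks}, arXiv:2206.13037.

\end{thebibliography}

\end{document}
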